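# Branching Reinforcement Learning without Bounded Trigger Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In branching reinforcement learning (Du and Chen, 2022), an agent takes $m$ of $N$ base actions in each state, and an episode is a tree with up to $m^H$ leaves. Existing guarantees require all trigger probabilities to be at most $1/m$, which keeps the expected tree size linear in $H$. We remove this requirement. With $S$ states and arbitrary trigger probabilities, $\tilde O(S^2N/\varepsilon^2+S^4N^2/\varepsilon)$ reward-free episodes suffice to learn the law of the entire tree to total variation error $\varepsilon$, simultaneously for all history-dependent policies. This bound is polylogarithmic in $H$, and its leading term is optimal. Every bounded utility of the tree also admits $\sqrt K$ regret with polylogarithmic dependence on $H$.

Under the original requirement, we determine the sample complexity of reward-free exploration for expected reward. For every fixed $m\ge2$, under mild conditions on the other parameters, it is $\tilde\Theta\big(H^2SN(S+H\log\frac1\delta)/\varepsilon^2\big)$. This closes a gap left open by Du and Chen and corrects their upper bound.

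## 1. Introduction

In standard episodic reinforcement learning (RL), an agent takes one action per step and observes a path of length $H$. In recommendation and advertising, several options are offered at once, and each accepted option starts its own continuation. Du and Chen (2022) modeled this as *branching RL*. The agent selects $m$ base actions, each of them is triggered with some probability, and every triggered action produces a successor state.

The central question for this model is whether exponentially large trajectories can be learned from few episodes. Du and Chen assume that every trigger probability is at most $1/m$, and show that regret in total reward is otherwise exponential. Under that assumption, however, each layer contains at most one live node on average. Their results therefore do not cover trees that actually grow. They also leave a gap in $H$ and $S$ for reward-free exploration.

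Growing trees raise three difficulties.

1. An episode may use one transition about $m^H$ times, so predicting the tree requires exponentially precise estimates.
2. Such estimates require exponentially many samples. The agent must find policies that generate them before its model is accurate at that scale.
3. The usual analyses pay for each doubling of a visit count, and there can be $H\log m$ doublings.

We explore by maximizing a Laplace transform of the visit counts, which satisfies a multiplicative Bellman equation. Its value changes by only a constant factor under relative model errors of order $1/H$. This lets the agent find the attainable counts by binary search over their exponents.

Our contributions are the following.

- **Arbitrary trigger probabilities.** We learn the law of the tree under all policies in $\tilde O(S^2N/\varepsilon^2+S^2N\min\{H,S^2N\}/\varepsilon)$ episodes (Theorem 7). The leading term is optimal (Theorem 9).
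- **Regret.** For every bounded utility of the tree, we obtain regret $\tilde O(\min\{S\sqrt{NHK},\,S^2N\sqrt K\})$, again for arbitrary trigger probabilities (Theorem 8).
- **Reward-free exploration.** Under the assumption of Du and Chen, we prove matching bounds in $H,S,N,\varepsilon,\delta$ (Theorems 10 and 11). The lower bound shows that their upper bound fails for small $\delta$.

All proofs are in the Appendix.

## 2. Related Work

**Branching MDPs.** The closest work is Du and Chen (2022). For reward-free exploration they state the bounds
$$\tilde O\Big(\frac{H^2SN}{\varepsilon^2}\Big(\log\frac1\delta+S\log(em^H)\Big)\Big)\quad\text{and}\quad\Omega\Big(\frac{H^2SN}{\varepsilon^2}\log\frac1\delta\Big),\tag{1}$$
and ask for the gap to be closed. Hahn et al. (2021) prove convergence of Q-learning in branching MDPs. Multiplicative recursions are classical for branching processes (Harris, 1963), and Etessami et al. (2012) use them for planning in known models.

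**Standard RL: reward-free exploration.** Jin et al. (2020) introduced this problem. Sharper bounds appear in Kaufmann et al. (2021), Ménard et al. (2021) and Ridel and Cohen (2026). For time-homogeneous MDPs with $N$ actions and total reward at most one, Zhang et al. (2021) obtain $\tilde O(S^2N/\varepsilon^2)$. Chen et al. (2022) and Liu et al. (2023) study learning trajectory laws under all policies.

**Standard RL: horizon dependence.** Li et al. (2021), Zhang et al. (2022) and Zhou et al. (2026) remove the horizon from tabular bounds. Li et al. already use quantiles of visit counts and multiplicative perturbation arguments. These results concern a single path in a finite MDP. Traversing a tree as a path requires remembering its whole frontier, so they do not apply here.

## 3. Problem Formulation

**Branching MDP.** There are $S$ states. One is the ending state $s_\perp$, and the others are *regular*. There are $N$ base actions and a family $\mathcal A$ of super actions, each consisting of $m$ base actions. A *pair* $z=(s,a)$ consists of a regular state and a base action. It has a trigger probability $q(z)$, a distribution $p(\cdot|z)$ on regular states, and a reward $r(z)\in[0,1]$. We write the unknown model as
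$$P_z(s_\perp)=1-q(z),\qquad P_z(s')=q(z)p(s'|z)\quad(s'\neq s_\perp),$$
and abbreviate $P_zv=\sum_{s'}P_z(s')v(s')$.

**Online game.** An episode starts from a root with state $s_\emptyset$. At every node in layers $1,\dots,H$ with a regular state $s$, the agent selects $A\in\mathcal A$. For each $a\in A$, a child state is drawn independently from $P_{s,a}$. A regular child yields reward $r(s,a)$. Let $X_z$ be the number of draws from $P_z$ in the episode. Then
$$\sum_zX_z\le M:=Hm^H.$$

A *Markov* policy selects $\pi_h(s)$ in state $s$ at layer $h$. An *adaptive* policy selects all actions of a layer as a randomized function of the tree so far. Let $\mathbb P^\pi_P$ be the law of the tree, including its states and actions, and let $V^\pi_P(r)$ be the expected total reward. Like Du and Chen, we assume an oracle that maximizes $\sum_{a\in A}w_a$ over $A\in\mathcal A$.

**Law learning.** The agent explores without rewards and returns a model $\hat P$. With probability at least $1-\delta$, it must satisfy
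$$\mathrm{TV}(\mathbb P_P^\pi,\mathbb P_{\hat P}^\pi)\le\varepsilon\quad\text{for every adaptive policy }\pi.\tag{2}$$

**Regret minimization (RM).** A *utility* is a known function $f$ from trees to $[0,1]$. The regret of adaptive policies $\pi_1,\dots,\pi_K$ is $\sum_k(\max_\pi\mathbb E^\pi_Pf-\mathbb E_P^{\pi_k}f)$.

**Reward-free exploration (RFE).** After exploring, the agent returns a map from reward functions to Markov policies. With probability at least $1-\delta$, the returned policy must be $\varepsilon$-optimal for $V_P(r)$, simultaneously for all $r$.

In law learning and RFE, an algorithm *uses $K$ episodes* if, with probability at least $1-\delta$, it stops within $K$ episodes and its output is correct. The next assumption is used only in Sections 4.3 and 6.

**Assumption 1 (Bounded Trigger Probability).** $q(z)\le1/m$ for all pairs $z$.

The notation $\tilde O$ hides factors polylogarithmic in $S,N,H,K,1/\varepsilon,1/\delta$. It does **not** hide $\log M$. We write $d_{\rm H}^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$, so that $\mathrm{TV}\le d_{\rm H}$ and $d_{\rm H}^2\le \mathrm{KL}$.

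## 4. Properties of the Branching Markov Decision Process

### 4.1 Laplace Values and Thinning

For a vector $\lambda\ge0$ indexed by pairs, define
$$L_P^\pi(\lambda)=\mathbb E_P^\pi\big[1-e^{-\lambda\cdot X}\big],\qquad L_P(\lambda)=\max_{\pi\text{ adaptive}}L_P^\pi(\lambda).$$
Both are nondecreasing and subadditive in $\lambda$. We often use
$$1-e^{-x}\le\min\{1,x\}\le2(1-e^{-x})\qquad(x\ge0).\tag{3}$$

**Lemma 2 (Laplace Bellman Equation).** *For a Markov policy $\pi$, we have $L^\pi_P(\lambda)=u_1(s_\emptyset)$, where $u_{H+1}=0$, $u_h(s_\perp)=0$, and*
$$u_h(s)=1-\prod_{a\in\pi_h(s)}e^{-\lambda_{s,a}}\,(1-P_{s,a}u_{h+1}).\tag{4}$$
*Maximizing (4) over $\pi_h(s)$, backward in $h$, gives a Markov policy attaining $L_P(\lambda)$. This takes $O(HS^2N)$ arithmetic operations and at most $HS$ oracle calls.*

**Lemma 3 (Thinning).** *Let $\theta\in(0,1]$, and suppose that $P_z(s')\ge\theta Q_z(s')$ for all pairs $z$ and regular states $s'$. Then $L_P^\pi(\lambda)\ge\theta^HL_Q^\pi(\lambda)$ for every Markov policy $\pi$. Consequently, $L_P(\lambda)\ge\theta^HL_Q(\lambda)$.*

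**Remark 1.** The loss depends on the depth of the tree and not on its size. Two models with relative error $1/H$ can have almost disjoint tree laws, yet their Laplace values agree within a constant factor.

### 4.2 A Simulation Lemma

A *sampling process* repeatedly selects a pair, using its past observations and its own randomness, and receives a fresh draw from the distribution of that pair. It halts after a bounded number of draws. Its transcript records its decisions and observations. An episode under an adaptive policy is an example.

**Lemma 4 (Simulation).** *Let $\mathbb P,\mathbb Q$ be the transcript laws of a sampling process under models $P,Q$, and let $g\ge0$.*

*(a) If $d_{\rm H}^2(P_z,Q_z)\le g_z$ for all $z$, then*
$$d_{\rm H}^2(\mathbb P,\mathbb Q)\le49\,\mathbb E_P\min\{1,g\cdot X\},\qquad \mathbb E_Q\min\{1,g\cdot X\}\le64\,\mathbb E_P\min\{1,g\cdot X\}.$$

*(b) If $d_{\rm H}^2(P_z,Q_z)\le g_z+\tau/b_z$ for all $z$, where $\tau,b_z>0$, then*
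$$\mathrm{TV}(\mathbb P,\mathbb Q)\le\mathbb P\Big[\sum_zX_z/b_z>1\Big]+7\sqrt{\tau+\mathbb E_P\min\{1,g\cdot X\}}.$$

This is a truncated form of the Hellinger chain rule (Jayram, 2009; Foster et al., 2024). We give a direct proof.

### 4.3 The Spine

Suppose that Assumption 1 holds, and let $\gamma=H/(H+1)$. Define a distribution $\kappa_z$ by $\kappa_z(s')=\gamma mP_z(s')$ on regular states, with the remaining mass on $s_\perp$.

The *spine* of a Markov policy is a single path starting at $s_\emptyset$. In state $s$ at layer $h\le H$, it picks $a\in\pi_h(s)$ uniformly and draws its next state from $\kappa_{s,a}$. It halts at $s_\perp$. This is a discounted version of the classical spine construction (Lyons et al., 1995).

Let $W_P^\pi(\lambda)$ be the expectation of $1-e^{-\lambda\cdot X}$ for the spine. It equals $w_1(s_\emptyset)$, where $w_{H+1}=0$, $w_h(s_\perp)=0$, and
$$w_h(s)=\frac1m\sum_{a\in\pi_h(s)}\big[1-e^{-\lambda_{s,a}}(1-\kappa_{s,a}w_{h+1})\big].\tag{5}$$
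The maximum $W_P(\lambda)$ over Markov policies can therefore be computed with the oracle.

**Lemma 5 (Spine).** *Under Assumption 1, the following hold for every Markov policy $\pi$.*

*(a) $V_P^\pi(r)$ is the expectation of a function of the spine transcript. This function takes values in $[0,eH]$ and does not depend on $P$.*

*(b) $L_P^\pi\big(\lambda/(mH)\big)\ge W_P^\pi(\lambda)/(H+1)$.*

## 5. Branching Reinforcement Learning with Arbitrary Trigger Probabilities

### 5.1 Algorithm $\mathtt{BranchLaw}$

Let $C_0$ be a sufficiently large absolute constant. Let $D=2^J$ be the least power of two that is at least $C_0\log\big(2SNM(1+1/\varepsilon)/\delta\big)$, and set
$$\iota=4+2\log\frac{12SN(D+1)}\delta,\qquad\beta=2S+\iota,\qquad\Gamma=S^2N\min\{H,S^2N\}.$$
Thus $D=\tilde O(H)$, $J=\tilde O(1)$ and $\beta=\tilde O(S)$.

**Estimates.** Let $c_z$ be the number of draws from $z$ seen so far, ordered by episode, layer and position. If $c_z\ge1$, the *level* of $z$ is $j=\lfloor\log_2c_z\rfloor$. We then put $n_z=2^j$, and let $\hat P_z$ be the empirical distribution of the first $n_z$ draws. If $c_z=0$, the level is $-1$, $n_z=1$, and $\hat P_z$ is the point mass at $s_\perp$. These quantities are updated after every episode. Operations on vectors are coordinatewise.

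> **Algorithm 1: $\mathtt{BranchLaw}$**
>
> 1. Set $b\leftarrow\mathtt{Search}(\varepsilon/256)$ and $\eta_0\leftarrow(\varepsilon/34)^2$.
> 2. Run $\mathtt{Explore}$ with weights $\lambda_z=(\beta/n_z)\mathbb 1\{n_z<\beta b_z/\eta_0\}$ and threshold $\eta_0$.
> 3. Return $\hat P$.
>
> **$\mathtt{Explore}$.** While $L_{\hat P}(\lambda)$ exceeds the threshold, play a maximizing Markov policy for one episode, and then update $n$, $\hat P$ and $\lambda$.
>
> **$\mathtt{Search}(\eta)$.** While $L_{\hat P}(\beta/n)>\eta$, perform the following *pass*.
>
> - Set $\ell_z\leftarrow1$ for all $z$.
> - For $i=J-1,\dots,0$:
>   - Set $t_z\leftarrow\ell_z\,2^{2^i}$ for all $z$.
>   - Run $\mathtt{Explore}$ with weights $\lambda_z=(\beta/t_z)\mathbb 1\{n_z<t_z\}$ and threshold $\eta/(4J)$.
>   - Set $\ell_z\leftarrow t_z$ for every $z$ with $n_z\ge t_z$.
>
> When the while loop ends, return the current vector $n$.

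**Computational efficiency.** By Lemma 2, the algorithm plays only Markov policies and never enumerates $\mathcal A$. Apart from tallying the observed draws, it uses polynomially many arithmetic operations and oracle calls.

### 5.2 Sample Complexity and Regret Upper Bounds

The main step is to show that $\mathtt{Search}$ quickly collects counts that no policy is likely to exceed.

**Lemma 6 (Scale Search).** *Let $\eta\ge\varepsilon/256$. With probability at least $1-3\delta/4$, $\mathtt{Search}(\eta)$ plays $\tilde O(\Gamma/\eta)$ episodes and returns $b$ such that*
$$\mathbb P_P^\pi\Big[\sum_zX_z/b_z>1\Big]\le128\eta\quad\text{for every adaptive }\pi.$$

**Theorem 7 (Law Learning).** *For every branching MDP and all $\varepsilon,\delta\in(0,1)$, $\mathtt{BranchLaw}$ achieves (2) using*
$$\tilde O\Big(\frac{S^2N}{\varepsilon^2}+\frac{S^2N\min\{H,S^2N\}}{\varepsilon}\Big)$$
*episodes.*

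**Remark 2.** By (2), an optimal policy in $\hat P$ is $2\varepsilon$-optimal for any utility, even one chosen after exploration. For total reward $R$, examples include $\mathbb 1\{R\ge t\}$, $\log(1+R)/\log(1+M)$ and $1-e^{-R/t}$. The exponential lower bound of Du and Chen concerns additive error in $\mathbb E R$, which can itself be exponentially large. It does not conflict with Theorem 7.

**Analysis of the search.** Two facts drive the proof. First, an outcome of probability $x$ is unreliably estimated only when $n_zx$ is polynomially close to one. Below that window it has not been seen, and above it the relative error is $O(1/H)$. These windows cover only $\tilde O(S)$ levels per pair. Second, if no pair enters or advances through a window during a pass, all estimates used in that pass are comparable by Lemma 3. That pass is then the last one.

The search also gives a regret bound. Set $\varepsilon=1/K$ in the definition of $D$, and run $\mathtt{Search}(\sqrt{\Gamma/K})$. In each remaining episode, maximize $\mathbb E_Q^\pi f$ over adaptive policies $\pi$ and models $Q$ with $d_{\rm H}^2(Q_z,\hat P_z)\le\beta/n_z$ for all $z$. Play the maximizing policy.

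**Theorem 8 (Regret Upper Bound).** *For every branching MDP and utility, with probability at least $1-\delta$, this procedure has regret*
$$\tilde O(\sqrt{\Gamma K})=\tilde O\big(\min\{S\sqrt{NHK},\ S^2N\sqrt K\}\big).$$

We make no claim that planning for a general utility is computationally efficient.

### 5.3 Sample Complexity Lower Bound

Our lower bounds assume, for an absolute constant $C$, that
$$N\ge2m,\qquad S\ge C\log N,\qquad H\ge2\log_2S,\qquad\delta\le1/8.\tag{6}$$

**Theorem 9 (Law Learning Lower Bound).** *Under (6), for $\varepsilon\le1/128$, every law learning algorithm uses $\Omega(S^2N/\varepsilon^2)$ episodes on some instance.*

**Remark 3.** Theorem 7 is therefore optimal up to logarithmic factors when, in addition, $\varepsilon\le1/\min\{H,S^2N\}$. The hard instances have only one live node per layer. In this range, learning exponentially large trees has the same minimax cost as learning paths.

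## 6. Branching Reinforcement Learning with Reward-free Exploration

### 6.1 Algorithm $\mathtt{SpineRFE}$

We now impose Assumption 1 and consider expected total reward. Keep the parameters and estimates of Section 5.1. Let $\tilde P$ be obtained from $\hat P$ by reducing every trigger probability above $1/m$ to $1/m$, keeping the transition distributions.

> **Algorithm 2: $\mathtt{SpineRFE}$**
>
> 1. Set $\beta'\leftarrow\beta+H\iota$ and $\eta\leftarrow(\varepsilon/(54H))^2$.
> 2. While $W_{\tilde P}(m\beta'/n)>\eta$, play a maximizing Markov policy for one episode and update the estimates.
> 3. Given a reward function $r$, return an optimal Markov policy for $V_{\tilde P}(r)$.

Each planning step takes $O(HS^2N)$ operations and at most $HS$ oracle calls.

### 6.2 Sample Complexity Upper Bound for $\mathtt{SpineRFE}$

**Theorem 10 (RFE Upper Bound).** *Under Assumption 1, for all $m\ge1$, $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, $\mathtt{SpineRFE}$ solves RFE using*
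$$O\Big(\frac{H^2SN}{\varepsilon^2}\,(S+H\iota)\,\log\frac{SNH^2\iota}{\varepsilon}\Big)$$
*episodes, where $\iota=O\big(\log(SNH/\delta)+\log\log(e+1/\varepsilon)\big)$.*

### 6.3 Sample Complexity Lower Bound

**Theorem 11 (RFE Lower Bound).** *Suppose that (6) holds, $m\ge2$ and $\varepsilon\le H/64$. Every RFE algorithm uses*
$$\Omega\Big(\frac{H^2SN}{m\,\varepsilon^2}\Big(S+H\log\frac1\delta\Big)\Big)$$
*episodes on some instance satisfying Assumption 1.*

**Remark 4.** For fixed $m\ge2$, Theorems 10 and 11 match up to factors logarithmic in $S,N,H,1/\varepsilon$ and $\log(1/\delta)$. The extra factor $H$ multiplies $\log(1/\delta)$, whereas the upper bound in (1) places it on $S$.

That upper bound (Du and Chen, 2022, Theorem 8) cannot hold as stated. Fix $m=2$ and $S,N,\varepsilon$, and take $\log(1/\delta)=H$. It then gives $O(H^3\log^2H)$, while Theorem 11 gives $\Omega(H^4)$.

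Their analysis relies on their Lemma 5, which bounds the second moment of the number of regular nodes by $3H^2$. Its proof treats nodes with a shared ancestor as independent. When $q\equiv1/m$, the layer sizes form a martingale whose increments have variance $1-1/m$. The total size therefore has variance $(1-1/m)\sum_{j<H}j^2=\Theta(H^3)$.

## 7. Conclusion and Future Work

Bounded trigger probabilities are not needed to learn a branching MDP or to optimize bounded utilities, and the number of episodes required grows only polylogarithmically with the depth. Under the bounded trigger assumption, Theorems 10 and 11 settle reward-free exploration for every fixed $m\ge2$.

We have not determined whether the lower-order term in Theorem 7 is necessary. The optimal dependence on $S,N$ in Theorem 8 and on $m$ in RFE also remains open, as does the extension to function approximation.

# Appendix

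## A. Proofs for Properties of the Branching MDP

### A.1 Proof of Lemma 2

Let $u$ be obtained by maximizing (4), and put $\psi_h=1-u_h>0$. Under any adaptive policy, let $\Pi_h$ be the product of $e^{-\lambda_z}$ over all draws made before layer $h$, multiplied by the product of $\psi_h(s)$ over all nodes of layer $h$.

Given the history and the actions at layer $h$, the draws in that layer are independent. Hence the conditional expectation of $\Pi_{h+1}$ is at least $\Pi_h$, with equality for the maximizing policy. Since $\Pi_1=\psi_1(s_\emptyset)$ and $\Pi_{H+1}=e^{-\lambda\cdot X}$, that policy is optimal. The same computation for a fixed Markov policy gives (4).

Finally, maximizing (4) is an oracle call with weights $\lambda_{s,a}-\log(1-P_{s,a}u_{h+1})$. ∎

### A.2 Proof of Lemma 3

The function $F(v)=1-\prod_ae^{-\lambda_{s,a}}(1-v_a)$ is nondecreasing on $[0,1]^m$. A product of nonnegative, nonincreasing affine functions is convex, so $\alpha\mapsto F(\alpha v)$ is concave on $[0,1]$. As $F(0)\ge0$, we get $F(\alpha v)\ge\alpha F(v)$.

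Backward induction in (4) gives $u_h^P\ge\theta^{H+1-h}u_h^Q$. The statement about maxima follows from Lemma 2. ∎

### A.3 Proof of Lemma 4

**(a)** Interrupt the process just before a draw that would make the accumulated weight $g\cdot X$ exceed one. Record the interruption in the transcript. Let $\mathbb P',\mathbb Q'$ be the resulting laws, and let $G\le1$ be the weight accumulated.

The variable $Y=\min\{1,g\cdot X\}$ of the full process is a function of this transcript. It equals one after an interruption and $G$ otherwise. Put $y=\mathbb E_PY$ and $d=d_{\rm H}(\mathbb P,\mathbb Q)$. By data processing, $d_{\rm H}(\mathbb P',\mathbb Q')\le d$.

Only pairs with $g_z\le1$ are drawn before the interruption. For these pairs,
$$\rho_z:=\sum_o\sqrt{P_z(o)Q_z(o)}\ge1-g_z/2\ge e^{-g_z}.$$
Let $\bar{\mathbb P}$ be the law of the interrupted process under the model $\sqrt{P_zQ_z}/\rho_z$. The probabilities of the decisions do not depend on the model. Thus $\bar{\mathbb P}\le e^G\sqrt{\mathbb P'\mathbb Q'}$ pointwise, and
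$$1-\sum\sqrt{\mathbb P'\mathbb Q'}\le\sum\sqrt{\mathbb P'\mathbb Q'}\,(e^G-1)\le2\sum\sqrt{\mathbb P'\mathbb Q'}\,Y.$$
Uninterrupted transcripts have the same probabilities in the full process, and interrupted ones have $Y=1$. Therefore
$$\frac{d^2}2=1-\sum\sqrt{\mathbb P\mathbb Q}\le3\sum\sqrt{\mathbb P'\mathbb Q'}\,Y\le3\big(y+d\sqrt y\big).$$
The last step writes $\sqrt{\mathbb Q'}=\sqrt{\mathbb P'}+(\sqrt{\mathbb Q'}-\sqrt{\mathbb P'})$ and applies Cauchy–Schwarz. Solving the quadratic gives $d\le(3+\sqrt{15})\sqrt y\le7\sqrt y$.

The triangle inequality in $\ell_2$ then gives $\sqrt{\mathbb E_QY}\le\sqrt y+d\le8\sqrt y$.

**(b)** Interrupt the process just before $\sum_zX_z/b_z$ would exceed one, and apply (a) to the interrupted process. Its accumulated weight is at most $\tau+g\cdot X$.

In $\mathrm{TV}(\mathbb P,\mathbb Q)=\sum(\mathbb P-\mathbb Q)_+$, the transcripts that would be interrupted contribute at most their $\mathbb P$-probability. The others contribute at most the total variation between the interrupted laws. ∎

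### A.4 Proof of Lemma 5

**(a)** The Bellman equation for expected reward is
$$V_h(s)=\sum_{a\in\pi_h(s)}\sum_{s'\ne s_\perp}P_{s,a}(s')\big(r(s,a)+V_{h+1}(s')\big).$$
Substitute $P_z(s')=\kappa_z(s')/(\gamma m)$ and unroll. This shows that $V_P^\pi(r)$ is the spine expectation of
$$\sum_h\gamma^{-h}r(s_h,a_h)\mathbb 1\{s_{h+1}\ne s_\perp\},$$
where the sum runs over the steps taken. It lies in $[0,eH]$ because $\gamma^{-H}\le e$.

**(b)** Let $u$ solve (4) with weights $\lambda/(mH)$, and let $w$ solve (5). Suppose that $u_{h+1}\ge w_{h+1}/(H+1)$. Then $P_zu_{h+1}\ge\kappa_zw_{h+1}/(mH)$. Since $1-e^{-x}(1-y)\le x+y$ for $x,y\ge0$,
$$\sum_{a\in\pi_h(s)}\Big(\frac{\lambda_{s,a}}{mH}+P_{s,a}u_{h+1}\Big)\ge\frac1{mH}\sum_{a\in\pi_h(s)}(\lambda_{s,a}+\kappa_{s,a}w_{h+1})\ge\frac{w_h(s)}H.$$
Using $1-x\le e^{-x}\le1/(1+x)$ in (4), we obtain
$$u_h(s)\ge1-e^{-w_h(s)/H}\ge\frac{w_h(s)}{H+w_h(s)}\ge\frac{w_h(s)}{H+1}.$$
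Backward induction completes the proof. ∎

## B. Concentration and Visitation

We generate the draws of each pair by reading successive entries of an independent i.i.d. sequence.

Every episode bound proved below is at most a fixed polynomial in $S,N,H,D,1/\varepsilon,1/\delta$, and an episode adds at most $M$ to any count. For $C_0$ large enough, all counts therefore stay below $2^{D-1}$ through the first episode that would violate the bound. It suffices to analyze this initial part of the run, so we assume $c_z<2^{D-1}$ throughout.

### B.1 Concentration

Let $T=256H^2\beta S^2N(D+1)/\delta$ and $\Lambda=2\log_2T+1=\tilde O(1)$. For a pair $z$ and a level $j\ge0$, call an outcome $o$

- *heavy* if $2^jP_z(o)>T$,
- *faint* if $2^jP_z(o)<1/T$,
- *intermediate* otherwise.

Let $\nu_{z,j}$ be the number of intermediate outcomes, and set $\nu_{z,-1}=0$. An outcome is intermediate for at most $\Lambda$ levels, so
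$$\sum_j\nu_{z,j}\le S\Lambda.\tag{7}$$

For a pair $z$ and a level $j\in\{0,\dots,D\}$, write $n=2^j$ and let $I$ be the set of intermediate outcomes. Let $\hat P_z$ and $\hat q(z)$ be computed from the first $n$ draws. Define $\mathcal E$ as the event that the following hold for all $z$ and $j$:

- **(E1)** $d_{\rm H}^2(\hat P_z,P_z)\le\beta/n$.
- **(E2)** $(\sqrt{\hat q(z)}-\sqrt{q(z)})^2\le\iota/n$.
- **(E3)** After merging all outcomes outside $I$ into one, the squared Hellinger distance between $\hat P_z$ and $P_z$ is at most $\nu_{z,j}\iota/n$.
- **(E4)** No faint outcome occurs in the first $n$ draws.

Agrawal (2020) proves that the empirical distribution $\hat\mu$ of $n$ independent samples from a distribution $\mu$ on $k$ points satisfies
$$\mathbb E\,e^{tn\,\mathrm{KL}(\hat\mu\|\mu)}\le(1-t)^{-(k-1)}\qquad(0\le t<1).$$
Taking $t=1/2$ gives $n\,d_{\rm H}^2(\hat\mu,\mu)\le2(k-2)+\iota$, except with probability $\delta/(12SN(D+1))$. This yields (E1)–(E3), where (E3) is trivial if $I$ is empty. Each instance of (E4) fails with probability at most $S/T$. A union bound gives $\Pr[\mathcal E]\ge1-\delta/2$. Bounds (E1) and (E2) also hold trivially at level $-1$.

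On $\mathcal E$, let $E$ be a set of outcomes with $nP_z(E)>T$. By (E1) and data processing, $\big|\sqrt{\hat P_z(E)/P_z(E)}-1\big|\le1/(16H)$. Hence
$$e^{-1/(6H)}\le\frac{\hat P_z(E)}{P_z(E)}\le e^{1/(6H)}.\tag{8}$$

### B.2 Visitation

We use two counting facts, together with the subadditivity of $x\mapsto\min\{1,x\}$.

**(V1)** Consider the episodes at whose start $c_z$ lies in a given interval of $n$ integers. For $w\ge0$, the sum of $\min\{1,wX_z\}$ over these episodes is at most $wn+1$. Indeed, all but the last of them contain fewer than $n$ draws from $z$ in total. In particular, a weight $a/n_z$ contributes at most $a+1$ per level.

**(V2)** Let $Y_k\in[0,1]$ be adapted to the episode filtration $(\mathcal F_k)$. With probability at least $1-\delta/4$, for all $K$,
$$\sum_{k\le K}\mathbb E[Y_k|\mathcal F_{k-1}]\le2\sum_{k\le K}Y_k+2\log(4/\delta).$$
Indeed, $e^{-y}\le1-y/2$ on $[0,1]$, so $\exp\sum_k(\frac12\mathbb E[Y_k|\mathcal F_{k-1}]-Y_k)$ is a supermartingale. Ville's inequality gives the claim. To apply this to one phase of an algorithm, we set $Y_k=0$ outside that phase.

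### B.3 Progress at Arbitrary Scales

At any time, put $g_z=\nu_{z,j}\iota/n_z$, where $j$ is the current level of $z$. These weights are used only in the analysis. By (V1) and (7), over the whole run,
$$\sum_k\min\{1,g^k\cdot X^k\}\le2\iota S^2N\Lambda=\tilde O(S^2N).\tag{9}$$

**Lemma 12 (Progress).** *On $\mathcal E$, at all times, for every Markov policy $\pi$ and every $\lambda\ge0$,*
$$L^\pi_{\hat P}(\lambda)\le128\,\mathbb E_P^\pi\min\{1,(\lambda+g)\cdot X\}.$$

*Proof.* Define a model $Q$ as follows. At level $-1$, put $Q_z=P_z$. Otherwise, put
$$Q_z(o)=\hat P_z(o)\quad(o\in I),\qquad Q_z(o)=P_z(o)\,\frac{\hat P_z(I^c)}{P_z(I^c)}\quad(o\notin I),$$
with $0/0=0$. The distance $d_{\rm H}^2(P_z,Q_z)$ equals the merged distance in (E3), so it is at most $g_z$.

We claim that $Q_z(o)\ge e^{-1/(3H)}\hat P_z(o)$ for every regular outcome $o$. For intermediate outcomes, $Q_z(o)=\hat P_z(o)$. For faint outcomes, and at level $-1$, we have $\hat P_z(o)=0$. For heavy outcomes, apply (8) to both $\{o\}$ and $I^c$.

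Lemma 3 now gives $L^\pi_{\hat P}(\lambda)\le2L^\pi_Q(\lambda)$. Apply (3) and Lemma 4(a) with weights $\lambda+g$. ∎

## C. Proofs for Arbitrary Trigger Probabilities

### C.1 Proof of Lemma 6

We work on $\mathcal E$ and on one event from (V2). Their intersection has probability at least $1-3\delta/4$.

**Step 1: The output is valid.** At termination, $b=n$ and $L_{\hat P}(\beta/n)\le\eta$. By (E1), Lemma 4(a) and (3), every adaptive policy satisfies
$$\mathbb P_P^\pi\Big[\sum_zX_z/b_z>1\Big]\le\mathbb E_P^\pi\min\{1,(\beta/n)\cdot X\}\le128L_{\hat P}(\beta/n)\le128\eta.$$

**Step 2: Estimates within a block are comparable.** Call a level $j\ge0$ *clean* for $z$ if $\nu_{z,j}=0$. Partition the levels of $z$ into *blocks*. Each maximal run of clean levels is a block, and each other level is a block by itself. By (7), there are at most $2(S\Lambda+1)$ blocks.

An outcome cannot change from faint to heavy between consecutive levels. Thus the heavy outcomes are the same throughout a clean run, and all other outcomes are faint. By (8) and (E4), any two estimates $\hat P_z,\hat P'_z$ from the same block satisfy
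$$\hat P_z(o)\ge e^{-1/(3H)}\hat P'_z(o)\quad\text{for all }o.\tag{10}$$

**Step 3: A pass in which no pair changes block is the last.** Consider such a pass. Let $\hat P^{(i)}$ and $\lambda^{(i)}$ be the estimate and weights at the end of iteration $i$. Let $\hat P,n,\ell$ denote the values at the end of the pass. By (10), Lemma 3 and the stopping rule of $\mathtt{Explore}$,
$$L_{\hat P}(\lambda^{(i)})\le2L_{\hat P^{(i)}}(\lambda^{(i)})\le\frac\eta{2J}.$$

Every pair misses its target in some iteration, since otherwise $n_z\ge\ell_z=2^{D-1}$. Let $i$ be the last iteration in which $z$ misses. The subsequent iterations multiply its lower bound by $2^{2^{i-1}+\dots+1}=2^{2^i-1}$. The missed target therefore equals $2\ell_z\le2n_z$, and so $\lambda_z^{(i)}\ge\beta/(2n_z)$.

It follows that $\beta/n\le2\sum_i\lambda^{(i)}$. By monotonicity and subadditivity,
$$L_{\hat P}(\beta/n)\le2\sum_{i=0}^{J-1}L_{\hat P}(\lambda^{(i)})\le\eta,$$
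and the search stops. Since levels never decrease, there are at most $SN(2S\Lambda+1)+1\le4S^2N\Lambda$ passes.

**Step 4: The number of episodes.** Put $Y_k=\min\{1,(\lambda^k+g^k)\cdot X^k\}$. By Lemma 12, every episode of the search satisfies $\mathbb E[Y_k|\mathcal F_{k-1}]\ge\eta/(512J)$.

We bound $\sum_k\min\{1,\lambda^k\cdot X^k\}$ in two ways.

- Within one call of $\mathtt{Explore}$, pair $z$ has weight $\beta/t_z$ while $c_z<t_z$, and weight zero afterwards. By (V1), the call contributes at most $SN(\beta+1)$. There are at most $4S^2N\Lambda J$ calls, so the total is $\tilde O(S^4N^2)$.
- We always have $\lambda_z\le\beta/n_z$. Applying (V1) to each level gives a total of at most $SN(D+1)(\beta+1)=\tilde O(S^2NH)$.

Together with (9), these give $\sum_kY_k=\tilde O(\Gamma)$. By (V2), the search plays $\tilde O(\Gamma/\eta)$ episodes. ∎

### C.2 Proof of Theorem 7

We work on the events used in Section C.1 and on one further event from (V2). Their intersection has probability at least $1-\delta$.

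**Sample complexity.** The search uses $\tilde O(\Gamma/\varepsilon)$ episodes. In Line 2, a pair has positive weight only while $b_z\le n_z<\beta b_z/\eta_0$. This range contains at most $\log_2(\beta/\eta_0)+2$ levels.

Define $Y_k$ as in Step 4 above, now for the episodes of Line 2. Then (V1) and (9) give $\sum_kY_k=\tilde O(S^2N)$, and Lemma 12 gives $\mathbb E[Y_k|\mathcal F_{k-1}]\ge\eta_0/128$. By (V2), Line 2 uses $\tilde O(S^2N/\varepsilon^2)$ episodes.

**Correctness.** Let $\lambda$ be the final weights. Put $Q_z=P_z$ if $\lambda_z>0$, and $Q_z=\hat P_z$ otherwise. Fix an adaptive policy $\pi$.

By (E1), $d_{\rm H}^2(\hat P_z,Q_z)\le\lambda_z$. Lemma 4(a), (3) and the stopping rule give
$$\mathrm{TV}(\mathbb P^\pi_{\hat P},\mathbb P^\pi_Q)\le7\sqrt{2\eta_0}.$$
If $\lambda_z=0$, then $\beta/n_z\le\eta_0/b_z$. Hence $d_{\rm H}^2(P_z,Q_z)\le\eta_0/b_z$ for all $z$. Lemma 4(b) with $g=0$ and Lemma 6 give
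$$\mathrm{TV}(\mathbb P^\pi_P,\mathbb P^\pi_Q)\le\varepsilon/2+7\sqrt{\eta_0}.$$
Since $7(\sqrt2+1)<17$ and $\sqrt{\eta_0}=\varepsilon/34$, the two bounds sum to at most $\varepsilon$. ∎

### C.3 Proof of Theorem 8

Let $\eta=\sqrt{\Gamma/K}$. We again use the events of Section C.1 and one further event from (V2). The search contributes at most $\tilde O(\Gamma/\eta)=\tilde O(\sqrt{\Gamma K})$ to the regret.

Consider a later episode $k$, with optimistic policy $\pi_k$ and model $Q$. By (E1), the true model is feasible, so the regret in this episode is at most $\mathrm{TV}(\mathbb P_P^{\pi_k},\mathbb P_Q^{\pi_k})$. Moreover,
$$d_{\rm H}^2(P_z,Q_z)\le\frac{4\beta}{n_z}\le\lambda_z^k+\frac{4\beta}{Kb_z},\qquad\text{where }\lambda_z^k=\frac{4\beta}{n_z}\mathbb 1\{n_z<Kb_z\}.$$
Put $Y_k=\min\{1,\lambda^k\cdot X^k\}$. By Lemmas 4(b) and 6, the regret in episode $k$ is at most
$$128\eta+7\sqrt{4\beta/K+\mathbb E[Y_k|\mathcal F_{k-1}]}.$$
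Each pair has positive weight for at most $\log_2K+2$ levels. Thus (V1) and (V2) give $\sum_k\mathbb E[Y_k|\mathcal F_{k-1}]=\tilde O(S^2N)$. By Cauchy–Schwarz, the later episodes contribute at most $128\eta K+\tilde O(\sqrt{S^2NK})=\tilde O(\sqrt{\Gamma K})$. ∎

## D. Proof of Theorem 10

We work on $\mathcal E$ and on one event from (V2).

**Step 1: The error of one spine transition.** Let $\mu,\hat\mu,\tilde\mu$ be the restrictions of $mP_z,m\hat P_z,m\tilde P_z$ to regular states, and write $|\cdot|$ for total mass. The vector $\sqrt{\tilde\mu}$ is the Euclidean projection of $\sqrt{\hat\mu}$ onto the unit ball. This ball contains $\sqrt\mu$ by Assumption 1. Thus (E1) and (E2) give
$$\|\sqrt{\tilde\mu}-\sqrt\mu\|_2^2\le\frac{m\beta}{n_z},\qquad(|\tilde\mu|-|\mu|)^2\le4\big(\sqrt{|\tilde\mu|}-\sqrt{|\mu|}\big)^2\le\frac{4m\iota}{n_z}.$$
Both spine kernels put mass at least $1-\gamma=1/(H+1)$ on $s_\perp$. Therefore
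$$d_{\rm H}^2(\kappa_z,\tilde\kappa_z)\le\frac{m\beta}{n_z}+\frac{\gamma^2(|\tilde\mu|-|\mu|)^2}{4(1-\gamma)}\le\frac{m\beta'}{n_z}.\tag{11}$$

**Step 2: Correctness.** The spine is a sampling process. At termination, (3), (11) and Lemma 4(a) show that its laws under $P$ and $\tilde P$ are within total variation $7\sqrt{2\eta}$, for every Markov policy. By Lemma 5(a),
$$|V_P^\pi(r)-V_{\tilde P}^\pi(r)|\le7eH\sqrt{2\eta}\le\varepsilon/2\quad\text{for all Markov }\pi\text{ and all }r.$$
Hence a policy that is optimal in $\tilde P$ is $\varepsilon$-optimal in $P$.

**Step 3: Sample complexity.** Every policy $\pi$ played satisfies $W^\pi_{\tilde P}(m\beta'/n)>\eta$. By (3), (11) and Lemma 4(a), it also satisfies $W^\pi_P(m\beta'/n)\ge\eta/128$. Put
$$\bar n=\frac{256mH\beta'}\eta,\qquad\lambda_z=\frac{\beta'}{Hn_z}\mathbb 1\{n_z<\bar n\}.$$
A spine has at most $H$ draws, so pairs with $n_z\ge\bar n$ contribute at most $\eta/256$ to its Laplace value. Thus $W_P^\pi(mH\lambda)\ge\eta/256$. For $Y_k=\min\{1,\lambda^k\cdot X^k\}$, Lemma 5(b) gives
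$$\mathbb E[Y_k|\mathcal F_{k-1}]\ge\frac\eta{256(H+1)}.$$
On the other hand, (V1) gives $\sum_kY_k\le SN(\beta'/H+1)(\log_2\bar n+2)$. Since $\beta'/H\ge\iota\ge\log(4/\delta)$, fact (V2) bounds the number of episodes by $O(SN\beta'\log(\bar n)/\eta)$. Substituting $\beta'=O(S+H\iota)$ and $\eta=(\varepsilon/(54H))^2$ proves the theorem. ∎

## E. Proofs of the Lower Bounds

### E.1 Proof of Theorem 11

We use a navigation tree, as in Jin et al. (2020) and Domingues et al. (2021). The packing of transition distributions in Part 2 follows the approach of Jin et al. We may stop the algorithm after its budget of $K$ episodes. It may explore adaptively and return randomized Markov policies.

Take $\lfloor N/m\rfloor$ disjoint super actions, and give the base actions within each one identical parameters. Let $B=2^d$ be the largest power of two with $4B\le S$. Arrange $2B-1$ states as a complete binary tree rooted at $s_\emptyset$. At internal states, all trigger probabilities equal $1/m$. The first super action leads to the left child state, and the others lead to the right child state.

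Leaf states first occur at layer $d+1$, whose expected size is one under every policy. Put $H'=H-d\ge H/2+2$. A *row* consists of a leaf state and a super action. The number of rows is $R\ge SN/(16m)$, and $R\ge64$ by (6).

**Part 1: Trigger probabilities.** Let every leaf transition to itself. Give reward one at leaves and zero elsewhere. Put
$$\theta=1-\frac1{2H},\qquad\Delta=\frac{8\varepsilon}{H'^2}\le\frac1{2H}.$$
In model $0$, all rows have trigger probability $\theta/m$. In model $\rho$, row $\rho$ instead has trigger probability $\theta(1+\Delta)/m\le1/m$.

For a Markov policy, follow a single path from the root that is never killed. Let $C_t^\rho$ count its uses of row $\rho$ in its first $t$ steps at a leaf. The value in model $\rho$ exceeds the value in model $0$, which is the same for all policies, by
$$\mathbb E\sum_{t=1}^{H'}\theta^t\big((1+\Delta)^{C_t^\rho}-1\big)\le2\Delta H'\,\mathbb EC_{H'}^\rho.$$
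Since $\theta^t\ge1/2$, always using row $\rho$ gains at least $\Delta H'^2/4=2\varepsilon$. An $\varepsilon$-optimal policy in model $\rho$ must therefore have $\mathbb EC_{H'}^\rho\ge H'/16$. As $\sum_\rho C_{H'}^\rho=H'$, a policy is $\varepsilon$-optimal in at most 16 of these models.

Consequently, for all but 32 rows $\rho$, the output under model $0$ is $\varepsilon$-optimal for model $\rho$ with probability at most $1/2$. Under model $\rho$, this probability is at least $1-\delta$. By data processing, the laws of the whole exploration satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\rho)\ge\tfrac12\log\tfrac1{4\delta}.$$

Since $m\ge2$, the bound $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ shows that a node using row $\rho$ contributes at most $2\Delta^2$ to this divergence. Under model $0$, an episode has at most $H$ acting nodes in expectation. Summing the chain rule over rows gives
$$2\Delta^2HK\ge\tfrac12(R-32)\log\tfrac1{4\delta}.$$
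Hence $K=\Omega(RH^3\varepsilon^{-2}\log(1/\delta))$.

**Part 2: Transition distributions.** This part also holds for $m=1$. Add $2B$ states $(i,\pm)$, $i\in[B]$, each of which transitions to itself. Set all trigger probabilities to $1/m$, and now let $\Delta=32\varepsilon/H\le1/2$. Row $\rho$ has a sign vector $\sigma_\rho\in\{\pm1\}^B$ and transitions to $(i,\pm)$ with probability $(1\pm\Delta\sigma_{\rho,i})/(2B)$.

By Hoeffding's inequality and a union bound, there are $\lfloor e^{B/256}\rfloor$ sign vectors whose pairwise inner products have absolute value at most $B/8$. By (6), we can select from them $R$ disjoint sets, each of size $Z=\lceil e^{B/512}\rceil$. Choose each $\sigma_\rho$ independently and uniformly from its own set.

For $v\in[-1,1]^B$, give reward $(1\pm v_i)/2$ in state $(i,\pm)$ and zero elsewhere. The value of a policy is
$$\frac{H'-1}2\Big(1+\frac\Delta B\sum_\rho\omega_\rho\langle\sigma_\rho,v\rangle\Big),$$
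where $\omega$ is a probability vector on rows that depends only on the policy.

Suppose that two instances $\sigma,\sigma'$ differ in two rows, say rows 1 and 2. Take $v=(\sigma_1+\sigma_2')/2$. In $\sigma$, row 1 has inner product at least $7B/16$ with $v$, and all other rows have inner product at most $B/8$. In $\sigma'$, the same holds with row 2 in place of row 1. Every policy has $\min\{\omega_1,\omega_2\}\le1/2$. In one of the two instances, its suboptimality is therefore at least
$$\frac{H'-1}2\cdot\Delta\cdot\frac5{16}\cdot\frac12\ge\frac{5H\Delta}{128}>\varepsilon.$$

Thus the instances for which a given output is correct differ pairwise in at most one row, and there are at most $Z$ of them. By Fano's inequality, the mutual information between $\sigma$ and the exploration data is at least $\frac12(R-1)\log Z-\log2=\Omega(RS)$.

This information is at most the average KL divergence from the model with $\Delta=0$. Each episode has one triggered transition out of a leaf in expectation, and each such transition contributes at most $\Delta^2$. Hence $K\Delta^2=\Omega(RS)$, that is, $K=\Omega(RSH^2/\varepsilon^2)$.

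Taking the larger of the two lower bounds proves the theorem. ∎

### E.2 Proof of Theorem 9

Take the instances of Part 2 with one base action per super action and $N-m+1\ge N/2$ actions. Extend every super action by the same $m-1$ base actions, which are never triggered and provide no information.

The total reward is now at most $H$. A model satisfying (2) therefore yields a $2\varepsilon H$-optimal policy for every reward function. Since $2\varepsilon H\le H/64$, Part 2 gives $K=\Omega(S^2N/\varepsilon^2)$. ∎
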